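\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Convergence of Broyden-Accelerated EM and MM Algorithms\\ via a Descent Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Majorization-minimization (MM) algorithms owe much of their simple theory to an objective that decreases at every step. Quasi-Newton accelerators give up this guarantee, and their local convergence is usually proved by an induction that tracks two errors along the whole trajectory. We show that the Broyden accelerator of Agarwal and Xu has a descent function of its own: the error in the inverse Jacobian plus a small power of the distance to the fixed point. An inequality for a single step then gives their local linear convergence theorems at full strength, with no constants to balance and no series to sum. Both of their criteria for superlinear convergence follow from the monotonicity of the same function. The proofs use only elementary calculus and linear algebra, and do not require the underlying MM map to contract.
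\end{abstract}

\section{Introduction}

Many statistical estimates are computed by applying a map $F:\mathbb{R}^p\to\mathbb{R}^p$ until it reaches a fixed point $\bx^\ast$. The expectation-maximization (EM) algorithm \citep{dempster1977} has this form, as does the wider family of majorization-minimization (MM) algorithms \citep{lange2016}. These iterations are stable but can be slow. A common remedy is to apply a quasi-Newton root finder to the residual $G(\bx)=F(\bx)-\bx$ \citep{jamshidian1997,zhou2011}.

The BQN method of \citet{agarwal2022} is one such accelerator. It feeds two successive MM steps into the second update of \citet{broyden1965}, and so maintains an approximation $H_k$ to the inverse Jacobian $dG(\bx^\ast)^{-1}$. Its main guarantee is that the iterates converge linearly, at any prescribed rate, once the initial point and matrix are accurate enough. The difficulty in proving this is a circularity. The iterates contract as long as $H_k$ stays accurate, and $H_k$ stays accurate as long as the iterates contract. Following \citet{broyden1973}, Agarwal and Xu resolve it by a joint induction on the two errors.

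This paper replaces that induction by one observation. If $dG$ is H\"older continuous at $\bx^\ast$ with exponent $d$, then near the solution every step decreases
\[
\|H-dG(\bx^\ast)^{-1}\|_F+\|\bx-\bx^\ast\|^{d/2}.
\]
The method therefore cannot leave a small sublevel set of this function, and the theorem can be read off. We recover all four convergence results of \citet{agarwal2022}, namely their Theorems~1 and~2 and Corollaries~1 and~2, and we keep their numbering. None of their lemmas and no earlier quasi-Newton convergence result is used.

Section~\ref{sec:background} recalls the method and reviews the known proofs. Section~\ref{sec:descent} motivates the descent function and states the results, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs are given in the Appendix.

\section{Background: MM Maps, Secants, and BQN}\label{sec:background}

From a point $\bx$, two MM steps produce the differences
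\[
\bu=F(\bx)-\bx=G(\bx) \qquad\text{and}\qquad \bv=G(F(\bx))-G(\bx).
\]
When $\bv\neq 0$, BQN revises its current matrix $H$ to
\begin{equation}\label{eq:update}
\bar H=H+\frac{(\bu-H\bv)\bv^T}{\bv^T\bv}.
\end{equation}
Thus $\bar H\bv=\bu$, while $\bar H$ agrees with $H$ on every vector orthogonal to $\bv$. The point moves to
\begin{equation}\label{eq:step}
\bar\bx=\bx-BG(\bx), \qquad\text{where } B=H \text{ or } B=\bar H.
\end{equation}
\citet{agarwal2022} take $B=H$ in their analysis and, up to a shift of index, $B=\bar H$ in their derivation of the algorithm. We treat both choices together. Repeating the map $(\bx,H)\mapsto(\bar\bx,\bar H)$ gives a sequence $(\bx_k,H_k)$, with associated quantities $\bu_k$, $\bv_k$ and $B_k$. If $\bx_k=\bx^\ast$, the method has finished and we hold the pair fixed from then on.

\subsection{Existing Convergence Proofs}

The standard approach is known as \textit{bounded deterioration}: one bounds the growth of the matrix error in one update, and then shows that the accumulated growth stays small. \citet{dennis1971} gave an early elementary proof of local convergence for Broyden's method, and \citet{broyden1973} developed the general theory in weighted Frobenius norms. The proof of \citet{agarwal2022} follows the latter. It chooses two radii to satisfy coupled inequalities, carries two bounds through an induction, and sums a geometric series. To verify the hypotheses for BQN, it quotes a four-part lemma on weighted norms.

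The simplest earlier arguments that we know are the textbook ones for Broyden's method \citep[Section~8.2]{dennis1996}; see also \citet[Chapter~7]{kelley1995}. They need no weighted norms, because the update acts on the matrix error through an orthogonal projection, and they can be adapted to BQN. They retain the coupled radii and the joint induction, whose hypothesis allots the matrix error a geometric budget of the form $(2-2^{-k})\delta$. \citet{lin2021} also bound the accumulated matrix error, and obtain explicit superlinear rates for both of Broyden's updates.

The closest precedent for our argument is \citet{kovalev2020}. They analyze a randomized BFGS method through a Lyapunov function that adds a weighted squared matrix error to the distance from the solution. Random directions make the matrix update contractive in expectation, and the weight is tuned to that contraction. The greedy and random Broyden methods of \citet{ye2021} have a similar contraction. As we show next, BQN has none.

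\section{A descent function for BQN}\label{sec:descent}

Throughout, $\|\cdot\|$ is an arbitrary vector norm or the operator norm it induces, and $|\cdot|$ is the Euclidean norm. For a nonsingular matrix $M$, let $\|X\|_M=\|MXM\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. We abbreviate
\[
J=dG(\bx^\ast), \qquad A=J^{-1}, \qquad \rho=\|\bx-\bx^\ast\|, \qquad \rho_k=\|\bx_k-\bx^\ast\|.
\]

\paragraph{Illustrative example.}
Let $Q=\mathrm{diag}(1/2,1/4)$. Majorizing $f(\bx)=\bx^TQ\bx/2$ by a quadratic with identity Hessian gives the MM map $F(\bx)=\bx-Q\bx$. Here $\bx^\ast=0$ and $G(\bx)=J\bx$ with $J=-Q$. Put $\be=(1,1)^T$ and $\bw=(2,-8)^T$, so that $\bw^TJ\be=1$ and $\bw^TJ^2\be=0$. For $t\neq0$ and $0<\lambda<1$, start from
\[
\bx_0=t\be, \qquad H_0=A-\lambda\be\bw^T.
\]
Then $\bu_0=tJ\be$ and $\bv_0=tJ^2\be$, so $H_0\bv_0=\bu_0$ and the update leaves $H_0$ unchanged. The step gives $\bx_1=\lambda\bx_0$. Repeating the calculation shows that $H_k=H_0$ and $\bx_k=\lambda^k\bx_0$ for all $k$.

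Since $t$ and $\lambda$ may be arbitrarily small, an accurate start does not by itself yield superlinear convergence. It also does not make the matrix error decrease. Any guaranteed descent must come from the iterate.

\paragraph{Deriving the descent function.}
Near $(\bx^\ast,A)$, one step raises the matrix error by at most $O(\rho^d)$ and reduces the distance $\rho$ to $o(\rho)$. We are free to choose the scale on which this reduction is measured. On the scale $\rho^{d/2}$ the gain is asymptotic to $\rho^{d/2}$, which exceeds every constant multiple of $\rho^d$ when $\rho$ is small. This leads to
\begin{equation}\label{eq:Phi}
\Phi(\bx,H)=\|H-A\|_M+\|\bx-\bx^\ast\|^{d/2}.
\end{equation}
Any exponent in $(0,d)$ would serve. The function involves neither the H\"older constant nor the desired rate of convergence.

\paragraph{Intuition and relation to existing proofs.}
Trapping an orbit in a sublevel set is Lyapunov's direct method \citep{lasalle1976}. The one-step estimates that we prove, including the Frobenius identity \eqref{eq:pythagoras}, are standard in the theory of Broyden's method \citep[Section~8.2]{dennis1996}. Our contribution is the choice \eqref{eq:Phi}, which makes these estimates sufficient on their own. Its second term is a reserve large enough to pay for all future growth of the matrix error, so that growth never has to be added up. Table~\ref{tab:compare} lists the parts of the usual argument that are replaced.

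\begin{table}[h]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Task & Standard argument & This paper\\
\hline
Choose the starting region & coupled inequalities for two radii & any small sublevel set of $\Phi$\\
Remain in the region & joint induction on two errors & $\Phi(\bar\bx,\bar H)\le\Phi(\bx,H)$\\
Bound the accumulated error & geometric series & not needed\\
Show the secant error vanishes & a second summation & $\Phi$ has a limit\\
\hline
\end{tabular}
\caption{The work that remains after the one-step estimates.}
\label{tab:compare}
\end{table}

\subsection{Convergence}

We first give a result for any rule $(\bx,H)\mapsto\bar H$ used with the step \eqref{eq:step}, and then specialize to \eqref{eq:update}. The assumptions are those of \citet{agarwal2022}, except that we do not require the MM iteration itself to converge.

\begin{ass}
(A1) The map $G:\mathbb{R}^p\to\mathbb{R}^p$ vanishes at $\bx^\ast$ and is differentiable on an open convex set $D$ containing $\bx^\ast$. The matrix $J$ is nonsingular, and there are constants $K\ge0$ and $d>0$ with $\|dG(\bz)-J\|\le K\|\bz-\bx^\ast\|^d$ for all $\bz\in D$.
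\end{ass}

\begin{ass}
(A2) There are a neighborhood $N$ of $(\bx^\ast,A)$, a nonsingular matrix $M$ and constants $\alpha_1,\alpha_2\ge0$ such that, for $(\bx,H)\in N$ with $\bx\neq\bx^\ast$, the matrix $\bar H$ is defined and
\begin{equation}\label{eq:A2}
\|\bar H-A\|_M\le(1+\alpha_1\sigma^d)\|H-A\|_M+\alpha_2\sigma^d, \qquad \sigma=\max\{\|F(\bx)-\bx^\ast\|,\|\bx-\bx^\ast\|\}.
\end{equation}
\end{ass}

\begin{theorem}\label{th:general}
Assume A1 and A2, and fix $r\in(0,1)$. There are $\epsilon,\delta>0$ such that every start with $\|\bx_0-\bx^\ast\|<\epsilon$ and $\|H_0-A\|_M<\delta$ generates a well-defined sequence satisfying
\[
\|\bx_{k+1}-\bx^\ast\|\le r\|\bx_k-\bx^\ast\| \qquad (k\ge0).
\]
In particular $\bx_k\to\bx^\ast$. Every $H_k$ is invertible, the sequences $\{\|H_k\|\}$ and $\{\|H_k^{-1}\|\}$ are bounded, and $\|H_k-A\|_M$ has a limit.
\end{theorem}

The last assertion is what drives both superlinear criteria. We call the convergence Q-superlinear if $\rho_{k+1}=o(\rho_k)$, counting finite termination as a special case.

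\begin{corollary}\label{cor:subsequence}
In the setting of Theorem~\ref{th:general}, if $\liminf_k\|H_k-A\|_M=0$, then the convergence is Q-superlinear.
\end{corollary}

For BQN, the second assumption is a consequence of the first.

\begin{theorem}\label{th:bqn}
Assume A1. The update \eqref{eq:update} is defined for all $H$ and all $\bx\neq\bx^\ast$ near $\bx^\ast$, and it satisfies A2 with $M=I_p$ and $\alpha_1=0$. Hence BQN is locally convergent, with all the conclusions of Theorem~\ref{th:general} for $M=I_p$.
\end{theorem}

By equivalence of norms, the accuracy of $H_0$ may be measured in any matrix norm after changing $\delta$. Theorem~2 of \citet{agarwal2022} has a further hypothesis comparing $M\bv$ with $M^{-1}\bv$. It holds trivially for $M=I_p$ and plays no role here.

\begin{corollary}\label{cor:mm}
In the setting of Theorem~\ref{th:bqn}, if $\|\bx_{k+1}-F(\bx_k)\|=o(\rho_k)$, then the convergence is Q-superlinear.
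\end{corollary}

The proof shows that this hypothesis also forces $F(\bx_k)-\bx^\ast=o(\rho_k)$. Unless the method terminates, it can therefore hold only when $dF(\bx^\ast)$ is singular.

\section{Conclusion}\label{sec:conclusion}

Viewed as an iteration on pairs $(\bx,H)$, BQN is locally a descent method, like the MM algorithm that it accelerates. The sublevel sets of $\Phi$ give linear convergence and bounded matrices, and the limit of $\Phi$ gives the two superlinear criteria.

Like the theorems of \citet{agarwal2022}, ours assert the existence of a region of convergence, and we have not tried to estimate its size. Also like theirs, our results for BQN concern one secant condition and unit steps. It would be interesting to find similar descent functions for the multisecant and limited-memory variants, and for the rescaled steps used in practice.

\section{Appendix}

The symbols $O$ and $o$ refer to the limit $(\bx,H)\to(\bx^\ast,A)$ with $\bx\neq\bx^\ast$, or to $k\to\infty$ when an index is present. Their meaning does not depend on the choice of norms. Differentiability at $\bx^\ast$ says that
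\begin{equation}\label{eq:derivative}
G(\bx)=J(\bx-\bx^\ast)+o(\rho), \qquad\text{and hence}\qquad F(\bx)-\bx^\ast=O(\rho).
\end{equation}

\subsection{Proof of Theorem~\ref{th:general}}

\begin{proof}
By \eqref{eq:derivative} we have $\sigma=O(\rho)$, so \eqref{eq:A2} gives $\|\bar H-A\|_M\le\|H-A\|_M+O(\rho^d)$. In particular $B\to A$ for either choice of $B$, and therefore
\begin{equation}\label{eq:little-o}
\bar\bx-\bx^\ast=(I_p-BJ)(\bx-\bx^\ast)+o(\rho)=o(\rho).
\end{equation}
Inserting these two estimates in \eqref{eq:Phi} yields
\[
\Phi(\bar\bx,\bar H)-\Phi(\bx,H)\le O(\rho^d)+o(\rho^{d/2})-\rho^{d/2},
\]
which is negative near $(\bx^\ast,A)$. The bounded sets $\{\Phi<c\}$ shrink to $(\bx^\ast,A)$ as $c\downarrow0$, and matrix inversion is continuous at $A$. So for some $c>0$, every pair in $\{\Phi<c\}$ has a well-defined successor, has $H$ invertible, and satisfies
\[
\Phi(\bar\bx,\bar H)\le\Phi(\bx,H), \qquad \|\bar\bx-\bx^\ast\|\le r\|\bx-\bx^\ast\|, \qquad \|H^{-1}\|\le2\|J\|.
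\]
This includes the pairs with $\bx=\bx^\ast$, which are held fixed.

Take $\delta=c/2$ and $\epsilon=(c/2)^{2/d}$, so that the sequence starts in $\{\Phi<c\}$. The first inequality keeps it there, which bounds $H_k$. The other two give the rate and the bound on $H_k^{-1}$. Finally, $\Phi(\bx_k,H_k)$ is nonnegative and nonincreasing while $\rho_k\to0$, so $\|H_k-A\|_M$ has a limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subsequence}]
The limit of $\|H_k-A\|_M$ must be zero. Thus $(\bx_k,H_k)\to(\bx^\ast,A)$, and \eqref{eq:little-o} gives $\rho_{k+1}=o(\rho_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bqn}}

We use the mean value inequality \citep[Section~3.2]{ortega2000}: if a map $T$ is differentiable with $\|dT\|\le L$ at every point of the segment from $\by$ to $\bz$, then $\|T(\by)-T(\bz)\|\le L\|\by-\bz\|$.

\begin{proof}
Let $\rho>0$ be small. By \eqref{eq:derivative} and the nonsingularity of $J$, we have $\bu=G(\bx)\neq0$. Also by \eqref{eq:derivative}, the segment from $\bx$ to $F(\bx)$ lies within $O(\rho)$ of $\bx^\ast$, and so in $D$. On this segment the map $T(\bz)=\bz-AG(\bz)$ has derivative $A(J-dG(\bz))=O(\rho^d)$. Hence
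\[
|\bu-A\bv|=|T(F(\bx))-T(\bx)|=O(\rho^d)\,|\bu|.
\]
For small $\rho$ this forces $|A\bv|\ge|\bu|/2>0$. So $\bv\ne0$, the update is defined, and
\begin{equation}\label{eq:secant}
|\bu-A\bv|=O(\rho^d)\,|\bv|.
\end{equation}
Now compute Frobenius norms in an orthonormal basis containing $\bv/|\bv|$. Since $\bar H\bv=\bu$, and $\bar H$ agrees with $H$ on the other basis vectors,
\begin{equation}\label{eq:pythagoras}
\|\bar H-A\|_F^2=\|H-A\|_F^2-\frac{|(H-A)\bv|^2}{|\bv|^2}+\frac{|\bu-A\bv|^2}{|\bv|^2}.
\end{equation}
Dropping the negative term, taking square roots and using \eqref{eq:secant} gives $\|\bar H-A\|_F\le\|H-A\|_F+O(\rho^d)$. As $\rho\le\sigma$, this proves \eqref{eq:A2} with $M=I_p$ and $\alpha_1=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
We may assume that the method does not terminate. Since $\|H_k-A\|_F$ has a limit, \eqref{eq:secant} and \eqref{eq:pythagoras} give $(H_k-A)\bv_k=o(|\bv_k|)$. By \eqref{eq:secant} again, $H_k\bv_k-\bu_k=o(|\bv_k|)$. We also have $H_{k+1}\bv_k=\bu_k$, and $\bv_k=O(\rho_k)$ by \eqref{eq:derivative}. Thus $B_k\bv_k-\bu_k=o(\rho_k)$ for either choice of $B_k$. The definitions of $\bu_k$, $\bv_k$ and $\bx_{k+1}$, together with the hypothesis, now give
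\[
B_kG(F(\bx_k))=(B_k\bv_k-\bu_k)+(F(\bx_k)-\bx_{k+1})=o(\rho_k).
\]
The matrices $B_k^{-1}$ are bounded, and $G(F(\bx_k))=J(F(\bx_k)-\bx^\ast)+o(\rho_k)$ by \eqref{eq:derivative}. Therefore $F(\bx_k)-\bx^\ast=o(\rho_k)$. Adding $\bx_{k+1}-F(\bx_k)=o(\rho_k)$ gives $\rho_{k+1}=o(\rho_k)$.
\end{proof}

\end{document}
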